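# NESTED CONSTRAINTS BY SCALING AND REPAIR

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Dyer and Frieze on the integer programme

$$\text{maximise } \sum_{j=1}^n f_j(x_j)\quad\text{subject to}\quad \sum_{j\in S_i}x_j\le b_i\ \ (i=1,\dots,m),\qquad x\ge 0,$$

in which the $f_j$ are concave and nondecreasing and the sets $S_i$ are nested, with $S_m=\{1,\dots,n\}$. The sets are given as a tree, and arithmetic operations and function evaluations have unit cost. A six-line algorithm, justified by one exchange argument and using only meldable heaps, solves the problem in $O(n\log n\log b_m)$ time. This implies their bound $O(n\log^2 n\log\bar b)$, where $\bar b\ge b_m/n$. A preliminary pass reduces the time to Hochbaum's $O(n\log n\log(b_m/n))$. The same exchange argument gives the Dyer–Frieze bound $O(n+m\log m)$ for identical $f_j$. All three algorithms use $O(n)$ space.

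## 1. Introduction

Write $[n]=\{1,\dots,n\}$, and $x(S)=\sum_{j\in S}x_j$ for $S\subseteq[n]$. Let $S_1,\dots,S_m$ be distinct nonempty subsets of $[n]$ which are *nested* (laminar): any two are disjoint, or one contains the other. Then $m\le 2n-1$. We take $S_m=[n]$, and number the sets so that each precedes its supersets. The *children* of $S_i$ are the maximal sets of the family properly contained in it, and $L_i$ is the set of elements of $S_i$ lying in no child. The family is given by this tree and the lists $L_i$.

Let $b_1,\dots,b_m$ be nonnegative integers, and let $f_1,\dots,f_n$ be concave nondecreasing functions on the nonnegative integers. The problem is

$$\begin{aligned}&\text{maximise}&&\sum_{j=1}^n f_j(x_j),\\ &\text{subject to}&&x(S_i)\le b_i,\quad i\in[m],\\ &&&x\ge0\text{ and integer.}\end{aligned}\tag{1.1}$$

An arithmetic operation, a comparison or an evaluation of some $f_j$ costs $O(1)$. In running times, $\log t$ means $\max\{1,\log_2t\}$.

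Dyer and Frieze [2] solved (1.1) in $O(n\log^2n\log\bar b)$ time and $O(n)$ space. Of their parameter $\bar b$ we need only the inequality $\bar b\ge b_m/n$. They derive monotonicity properties of the greedy solution, split the tree along a path, and recurse, using the selection algorithm of Frederickson and Johnson [3] at each level. They conjectured the bound $O(n\log n\log\bar b)$, and gave a separate $O(n+m\log m)$ algorithm for equal $f_j$. When the tree is a path, Vidal, Jaillet and Maculan [14] have a related divide-and-conquer method.

The closest work to ours is the scaling algorithm of Hochbaum [6], as corrected by Moriguchi and Shioura [9] (see [1] for an exposition). It takes $O(n\log n\log(b_m/n))$ time on (1.1), the best bound recorded in the survey [10]. It runs the greedy algorithm with successively halved increments, and a proximity theorem for polymatroids supplies lower bounds on the optimum. Each increment must preserve feasibility. One therefore has to maintain the least slack along a path to the root, for example with dynamic trees [12], and to treat separately the increments which fit only in part. It was this last point that needed correction.

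We keep Hochbaum's idea of halving the step, but maintain *upper* bounds. We raise all the variables at once, ignoring the constraints, and then repair the constraints from the leaves upwards. Each constraint is handled once per scale, and no later step can violate it. Hence there are no path queries and no partial steps. The proof uses no greedy theorem, duality, proximity theorem or selection algorithm. The running times are known; the contribution is this shorter route to them.

Several of the ingredients are familiar. Repairing a violated constraint by discarding its least valuable item goes back at least to the Moore–Hodgson scheduling rule [8], and is folklore for laminar matroids. Exchange arguments which bound one coordinate of an optimum appear in [5, 11]. Heaps are melded up the tree in the equal-functions algorithm of [2], and our preliminary pass follows the idea in [3] of first discarding variables at doubling scales.

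Section 2 contains the exchange lemma. Section 3 gives the algorithm and proves the Dyer–Frieze bound as Theorem 3.3, then sharpens it. Section 4 treats equal functions. Only textbook data structures are quoted without proof.

## 2. Optimality conditions

Put $\Delta_j(t)=f_j(t)-f_j(t-1)$ for $t\ge1$, and $\Delta_j(0)=\infty$. By concavity, $\Delta_j$ is nonincreasing. Call a vector $u$, possibly with infinite entries, *valid* if $x\le u$ for some optimal solution $x$ of (1.1). Since the $f_j$ are nondecreasing,

$$\text{a vector which is both valid and feasible is optimal.}\tag{2.1}$$

The following lemma lets us lower a valid vector.

**Lemma 2.1.** *Let $u$ be valid, and let $y$ be an integer vector with $0\le y\le u$. Suppose that $y(S_i)>b_i$, while $y(S_r)\le b_r$ for all $S_r\subsetneq S_i$. Let $j\in S_i$ minimise $\Delta_j(y_j)$. Then $y_j>0$, and $u$ remains valid when $u_j$ is replaced by $y_j-1$.*

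**Proof.** Since $y(S_i)>0$, the minimum is finite, and so $y_j>0$. Among the optimal solutions $x\le u$, choose one with $x_j$ least. Suppose, for a contradiction, that $x_j\ge y_j$.

We have $x(S_i)\le b_i<y(S_i)$. Whenever $x(S_r)<y(S_r)$, the same strict inequality holds for a child of $S_r$ or for an element of $L_r$. Descending from $S_i$ in this way, we reach $k\in S_i$ with $x_k<y_k$ and

$$x(S_r)<y(S_r)\le b_r\quad\text{whenever } k\in S_r\subsetneq S_i.\tag{2.2}$$

In particular $k\ne j$. Obtain $x'$ from $x$ by moving one unit from $x_j$ to $x_k$. Then $0\le x'\le u$. A set of the family which contains $k$ but not $j$ is properly contained in $S_i$, so $x'$ is feasible by (2.2). Moreover

$$\Delta_k(x_k+1)\ge\Delta_k(y_k)\ge\Delta_j(y_j)\ge\Delta_j(x_j),$$

so $x'$ is optimal. As $x'_j<x_j$, this contradicts the choice of $x$. □

## 3. Algorithm for the general problem

The algorithm works on a single vector $y$. We write $\mathbf 1_J$ for the indicator vector of $J\subseteq[n]$, and $\mathbf 1=\mathbf 1_{[n]}$.

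```
   REPAIR(s)
1  for i := 1 to m do
2     while y(S_i) > b_i do
3        choose j ∈ S_i with Δ_j(y_j) least;  y_j := y_j − s

   SCALE
1  y := 0;  s := the least power of 2 exceeding b_m
2  while s > 1 do
3     s := s/2;  y := y + s·𝟏;  REPAIR(s)
```

In REPAIR, call iteration $i$ of the outer loop *stage $i$*, and an execution of line 3 a *step*. REPAIR($s$) is always called with the entries of $y$ nonnegative multiples of $s$. They remain so, since $\Delta_j(0)=\infty$ prevents a zero entry from being chosen. As $y$ only decreases during the call, constraints $1,\dots,i-1$ hold throughout stage $i$, and $y$ is feasible on return. In particular, Lemma 2.1 applies to every step at which $y$ lies below a valid vector.

**Lemma 3.1.** *SCALE ends with $y$ optimal.*

**Proof.** We show that $u=y+(s-1)\mathbf 1$ is always valid. It is valid initially, since $s-1\ge b_m$. Halving $s$ and then adding $s\mathbf 1$ to $y$ leaves $u$ unchanged. A step replaces $u_j$ by $(y_j-s)+(s-1)=y_j-1$, which is allowed by Lemma 2.1. At the end $s=1$, so $y=u$ is valid and feasible, and (2.1) applies. □

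**Lemma 3.2.** *Let $z$ be a feasible vector whose entries are multiples of $s$. If REPAIR($s$) starts from $y=z+s\mathbf 1_J$, it makes at most $|J|$ steps.*

**Proof.** We show by induction that $y(S_i)\ge z(S_i)$ at the end of stage $i$. If the stage makes no step, add these inequalities for the children of $S_i$, whose variables have not changed since their own stages, to the inequalities $y_j\ge z_j$ for $j\in L_i$. Otherwise $y(S_i)>b_i\ge z(S_i)$ just before the last step of the stage. Both $y(S_i)$ and $z(S_i)$ are multiples of $s$, so $y(S_i)\ge z(S_i)$ after that step.

Taking $i=m$, the steps remove at most the $s|J|$ units that were added. □

To implement REPAIR we use meldable heaps. Leftist heaps [13, Chapter 3] occupy linear space, and support insertion, melding, and finding or deleting the minimum in $O(\log n)$ time.

At stage $i$ we meld the heaps of the children of $S_i$ and insert the elements of $L_i$, the key of $j$ being $\Delta_j(y_j)$. We obtain $y(S_i)$ from the children's totals and the list $L_i$. A step deletes the minimum, reinserts it with its new key, and subtracts $s$ from the total. Thus a call with $d$ steps uses $O(n+d)$ operations, of which $d$ are deletions. Each variable lies in at most one heap, so the space is $O(n)$.

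**Theorem 3.3.** *SCALE solves (1.1) in $O(n)$ space and $O(n\log n\log b_m)$ time. In particular, its time is $O(n\log^2n\log\bar b)$ for any $\bar b\ge b_m/n$.*

**Proof.** Correctness is Lemma 3.1. There are $O(\log b_m)$ calls of REPAIR. By Lemma 3.2 each makes at most $n$ steps, and so takes $O(n\log n)$ time. Finally, $\log b_m\le\log n+\log\bar b\le2\log n\log\bar b$. □

This completes the proof of the main theorem of [2].

A small addition replaces $\log b_m$ by $\log(b_m/n)$, and so also gives the sharper bound which [2] proves for paths and conjectures in general. At most $b_m/s$ variables can reach the value $s$, so at the large scales we need raise only a few. The following pass selects them.

```
   FILTER
1  J := [n];  s := 1
2  while J ≠ ∅ do
3     y := s·𝟏_J;  REPAIR(s)
4     for each j ∈ J with y_j = 0 do { t_j := s;  J := J − {j} }
5     s := 2s
```

For $s$ a power of 2, let $J_s=\{j:t_j>s\}$.

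**Theorem 3.4.** *Run FILTER, and then run SCALE with $s\mathbf 1_{J_s}$ in place of $s\mathbf 1$ in line 3. This solves (1.1) in $O(n)$ space and $O(n\log n\log(b_m/n))$ time.*

**Proof.** The call REPAIR($s$) in FILTER returns the feasible vector $s\mathbf 1_{J_s}$. Hence

$$|J_s|\le\min\{n,\,b_m/s\},\tag{3.1}$$

and no $t_j$ exceeds the initial value of $s$ in SCALE. FILTER makes exactly one step on each $j$, taking $y_j$ from $t_j$ to $0$. Start with all $u_j=\infty$, and set $u_j=t_j-1$ at that step. Then $y\le u$ throughout, and Lemma 2.1 shows that the vector $(t_j-1)_{j\in[n]}$ is valid.

In the modified SCALE, put

$$u_j=y_j+\min\{s,t_j\}-1 .$$

Initially this is the valid vector just found. Since the $t_j$ are powers of 2, halving $s$ and then adding $s\mathbf 1_{J_s}$ leaves $u$ unchanged. A step acts on a positive variable, which therefore lies in $J_s$, so it replaces $u_j$ by $y_j-1$ as before. Thus $u$ stays valid. At the end $y=u$, which is optimal by (2.1).

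By Lemma 3.2 and (3.1), the two procedures together make at most

$$n+\sum_{s=1,2,4,\dots}\min\{n,\,b_m/s\}=O(n\log(b_m/n))$$

steps. We now use Fibonacci heaps [4], in which deleting the minimum takes $O(\log n)$ amortised time and the other operations above take $O(1)$. A call of REPAIR with $d$ steps then costs $O(n+d\log n)$. There are $O(\log b_m)$ calls, so the total time is

$$O\big(n\log b_m+n\log n\log(b_m/n)\big)=O\big(n\log n\log(b_m/n)\big).$$

The only additional storage is for the $t_j$. □

## 4. Algorithm for equal functions

Start from the valid vector $y=b_m\mathbf 1$ and call REPAIR(1). By Lemma 2.1 with $u=y$, the vector $y$ stays valid, so the result is optimal. If all the $f_j$ are equal, each step may simply lower a largest $y_j$ in $S_i$, with ties broken arbitrarily. It remains to perform these steps in bulk.

A *block* is a nonempty list of variables having a common value, which is stored once for the whole list. During stage $i$ the set $S_i$ is partitioned into blocks, held in a heap $H_i$ with the largest value on top. The totals $y(S_i)$ are passed up the tree as in Section 3.

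```
    LEVEL
1   for i := 1 to m do
2      H_i := the meld of the heaps of the children of S_i
3      if L_i ≠ ∅ then insert L_i in H_i as a block of value b_m
4      e := y(S_i) − b_i
5      while e > 0 do
6         remove the top block A from H_i;  v := its value
7         w := the value of the new top block (0 if there is none)
8         if e > (v − w)|A| then
9            e := e − (v − w)|A|;  append A to the top block
10        else
11           write e = q|A| + r with 0 ≤ r < |A|;  e := 0
12           give r members of A the value v − q − 1, and the rest v − q
13           insert the resulting one or two blocks in H_i
```

**Theorem 4.1.** *If all the $f_j$ are equal, LEVEL solves (1.1) in $O(n+m\log m)$ time and $O(n)$ space.*

**Proof.** In the while-loop, $e$ is the excess $y(S_i)-b_i$. If $A$ is the only block then $e\le v|A|$, so line 9 is reached only when another block exists. In either branch the members of $A$ are in effect lowered by one unit at a time, in cyclic order, and none falls below $w$. Each such step lowers a largest variable of $S_i$ while the excess is positive. So LEVEL carries out a run of REPAIR(1) from $b_m\mathbf 1$, and the final values are optimal.

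Each stage executes lines 11–13 at most once. It thus increases the number of blocks by at most two, one in line 3 and one in line 12. Every execution of line 9 decreases that number by one. There are therefore $O(m)$ heap operations, concatenations and splits in all.

Store each block as a balanced tree with subtree sizes. Such a list occupies linear space, can be built or read in linear time, and can be concatenated with another or split at a given position in $O(\log n)$ time [7, Section 6.2.3]. The total time is then $O(n+m\log n)$. This is $O(n+m\log m)$, because

$$m\log_2n=m\log_2m+m\log_2(n/m)\le m\log_2m+n.\qquad\square$$

## References

[1] P.T. Akhil and R. Sundaresan, A survey of algorithms for separable convex optimization with linear ascending constraints, arXiv:1608.08000 (2016).

[2] M.E. Dyer and A.M. Frieze, On an optimization problem with nested constraints, Discrete Appl. Math. 26 (1990) 159–173.

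[3] G.N. Frederickson and D.B. Johnson, The complexity of selection and ranking in $X+Y$ and matrices with sorted columns, J. Comput. System Sci. 24 (1982) 197–208.

[4] M.L. Fredman and R.E. Tarjan, Fibonacci heaps and their uses in improved network optimization algorithms, J. ACM 34 (1987) 596–615.

[5] E. Girlich, M. Kovalev and A. Zaporozhets, A polynomial algorithm for resource allocation problems with polymatroid constraints, Optimization 37 (1996) 73–86.

[6] D.S. Hochbaum, Lower and upper bounds for the allocation problem and other nonlinear optimization problems, Math. Oper. Res. 19 (1994) 390–409.

[7] D.E. Knuth, The Art of Computer Programming, Vol. 3: Sorting and Searching, 2nd ed. (Addison-Wesley, Reading, MA, 1998).

[8] J.M. Moore, An $n$ job, one machine sequencing algorithm for minimizing the number of late jobs, Management Sci. 15 (1968) 102–109.

[9] S. Moriguchi and A. Shioura, On Hochbaum's proximity-scaling algorithm for the general resource allocation problem, Math. Oper. Res. 29 (2004) 394–397.

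[10] M.H.H. Schoot Uiterkamp, M.E.T. Gerards and J.L. Hurink, On a reduction for a class of resource allocation problems, arXiv:2008.11829 (2020).

[11] A. Shioura, Minimization of an M-convex function, Discrete Appl. Math. 84 (1998) 215–220.

[12] D.D. Sleator and R.E. Tarjan, A data structure for dynamic trees, J. Comput. System Sci. 26 (1983) 362–391.

[13] R.E. Tarjan, Data Structures and Network Algorithms (SIAM, Philadelphia, PA, 1983).

[14] T. Vidal, P. Jaillet and N. Maculan, A decomposition algorithm for nested resource allocation problems, arXiv:1404.6694 (2014).
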